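# Depth Limits of Implicit Subgraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Implicit Subgraph Neural Network (`ISNN`) adds one supernode per subgraph to a base graph, links the supernodes, and iterates a contractive layer to equilibrium. We bound the depth at which message passing on this hybrid graph stops gaining distinguishing power. Consider $n$ nodes and $m$ distinct subgraphs, with links that reveal how many nodes two subgraphs share. For $n\le m\le 2^{n^{1/3}}$, the worst-case depth is $\Theta(m/2^J)$, where $J$ is the largest integer with $2^J\sum_{i\le J}\binom ni\le m$. With $m$ unrestricted, it lies between $2^{n/2-o(n)}$ and $O(2^{0.773n})$, whereas it is below $2n$ without the links. We also construct an instance, with exponentially many subgraphs, in which the linear layer of `ISNN` separates two subgraphs at equilibrium using width one. For every link rule invariant under automorphisms of the base graph, an explicit message-passing network needs $2^{n/2-o(n)}$ layers to separate them. Under those rules, an implicit layer with a fixed contraction factor achieves at most a doubly exponentially small relative margin.

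## 1. Introduction

Many prediction tasks concern groups of nodes in a shared network, such as the proteins in a biological process or the symptoms of a disease. Each group is a subgraph. Its label may depend on its contents and on its relation to the other groups in the data.

`SubGNN` (Alsentzer et al., 2020) describes subgraphs by position, neighborhood and structure. `GLASS` (Wang & Zhang, 2021) marks their nodes and passes messages in the base graph. `ISNN` (Zhong et al., 2025) combines the two levels in a *hybrid graph*, which contains the base graph, one supernode per subgraph, membership edges, and subgraph-level edges.

Zhong et al. make two arguments for this design. First, subgraph-level edges shorten dependencies and separate otherwise indistinguishable subgraphs (their Figures 1 and 3). Second, some long dependencies survive, so the network should have unbounded depth. Their training theorem assumes that the iterated layer is contractive.

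These arguments leave open how long the surviving dependencies can be. One might hope that sufficiently informative edges let a shallow network match the equilibrium, since all supernodes can be made adjacent. One might also hope that a fixed contraction factor captures the added expressive power at reasonable precision.

**Present work.** We show that both hopes fail in the worst case for every invariant edge rule. This class includes the position, neighborhood and structure rules. We also show that overlap information guarantees some speedup, and we determine that speedup up to a constant factor over a wide range of $m$.

Our contributions are the following.

- **An upper bound.** If the edges reveal overlaps, the depth is at most $m/2^j+2\sum_{i\le j}\binom ni+n$ for every $j$. It is therefore $O(2^{0.773n})$, although there can be $2^n$ supernodes.
- **Lower bounds.** The upper bound is tight within an absolute constant for $n\le m\le2^{n^{1/3}}$. For unrestricted $m$, the depth can reach $2^{n/2}/n^6$.
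- **A limit on contractive models.** On the latter instance, the layer of `ISNN` separates a pair that requires exponential explicit depth. Under any invariant rule, separating this pair at polynomially many bits of relative precision forces the contraction factor exponentially close to $1$.

## 2. Related Work

**Subgraph Neural Networks:** Kim & Oh (2024) also translate subgraphs into nodes of a new graph. Böker (2019) studies color refinement on hypergraphs through their incidence graphs, which correspond to membership edges alone. The closest procedure to ours is Relational Color Refinement (Scheidt & Schweikardt, 2024), which refines tuples according to their overlaps. That work characterizes distinguishing power and running time for a fixed signature. We study the number of rounds for sets of unrestricted size.

**Graph Implicit Models:** `IGNN` (Gu et al., 2020) and `EIGNN` (Liu et al., 2021) define embeddings as fixed points. Li et al. (2016) and Liu et al. (2022) show that contraction makes influence decay geometrically with graph distance. Our margin bound uses the same contraction estimate. Its exponent, however, is exponential in $n$ on a graph of diameter at most four.

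**Iteration Numbers:** Color refinement on $N$ vertices can take $N-1$ rounds (Kiefer & McKay, 2020), so our upper bound has no analogue for general graphs. For the higher-dimensional Weisfeiler–Leman algorithm, lower bounds are due to Berkholz & Nordström (2016) and Grohe et al. (2023a;b), with recent improvements in arXiv:2612.37711. Upper bounds include those of Lichter et al. (2019) and Döring & Neuen (2026). That algorithm refines all tuples of a given length. We are not aware of earlier nontrivial bounds for overlap refinement in terms of the size of an arbitrary set family.

Our construction uses the parity gadgets of Cai et al. (1992). Reusing a few parity variables along a long computation is an idea of Razborov (2016), developed in the lower bounds above. Our upper bound combines the orthogonality behind the Lanczos recurrence with the support bound for null designs of Frankl & Pach (1983).

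## 3. Methodology

### 3.1. Preliminaries

**Notation:** The base graph $G=(\mathcal V,\mathcal E,\mathbf X)$ has $n$ nodes. The supernodes form a family $\mathcal V_s$ of $m$ distinct subsets of $\mathcal V$. A *vertex* is a node or a supernode, and each vertex $u$ has a feature $\hat x_u$. We write
$$B_j=\sum_{i=0}^j\binom ni,\qquad J=\max\{j\ge0:2^jB_j\le m\}.$$

**Hybrid Graphs:** Each ordered pair of vertices has a label $e(u,v)$ recording their kinds and whether $u=v$. For two nodes it also records adjacency, and for a node and a supernode it records membership. For two supernodes it records a value $\omega(S,S')$. We call $\omega$ the *edge rule*. A constant rule means that there are no subgraph-level edges.

**Definition 3.1.** A rule is *overlap-aware* if $\omega(S,S')$ determines $|S\cap S'|$, including when $S=S'$. It is *invariant* if $\omega(\pi S,\pi S')=\omega(S,S')$ whenever $\pi$ is a feature-preserving automorphism of $G$ and all four sets lie in $\mathcal V_s$.

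Distance, the number of common neighbors, and topological similarity are invariant. So is the rule that reports the entire isomorphism type of $(G,S,S')$. An overlap-aware rule may carry arbitrary further information, including training labels.

**Explicit and Implicit Models:** A *layer* is a map
$$f(\mathbf Z)_u=\Phi\Big(\mathbf Z_u,\hat x_u,\{\!\{(\mathbf Z_v,\hat x_v,e(u,v)):v\in\mathcal V\cup\mathcal V_s\}\!\}\Big),$$
with arbitrary $\Phi$ and arbitrary width. To cover normalized adjacency matrices, we allow layers to append weighted degrees $\sum_v w(e(u,v))$ to the features.

An explicit network applies finitely many layers, possibly different ones, to $\mathbf Z=0$. An implicit model returns the fixed point $\mathbf Z^*$ of one layer that is $\mu$-contractive for some $\mu\in(0,1)$. Following Zhong et al., this means
$$\|f(\mathbf Z)-f(\mathbf Z')\|_F^2\le\mu\|\mathbf Z-\mathbf Z'\|_F^2.$$

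### 3.2. Saturation Depth

Let $\mathcal P_0$ partition the vertices by kind and feature. Round $t+1$ splits each class of $\mathcal P_t$ according to the counts
$$\#\{v\in Q:e(u,v)=\lambda\},\tag{1}$$
taken over all classes $Q\in\mathcal P_t$ and all labels $\lambda$. The result is $\mathcal P_{t+1}$.

**Definition 3.2.** The *saturation depth* $D$ is the least $t$ with $\mathcal P_t=\mathcal P_{t+1}$.

**Remark 3.3.** The usual correspondence with message passing applies (Xu et al., 2019; Morris et al., 2019). Degrees are constant on the classes of $\mathcal P_1$. By induction, the output of $t$ layers is constant on the classes of $\mathcal P_{t+1}$. Conversely, $t\ge1$ layers with injective updates compute $\mathcal P_t$.

A contractive fixed point is the limit of the iterates from zero, so it is constant on the classes of $\mathcal P_D$. Thus $\max(D,1)$ explicit layers can separate every pair that any implicit model separates.

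**Proposition 3.4.** *Without subgraph-level edges, $D\le2n-1$ for every $m$.*

*Proof.* At most $n-1$ rounds split a class of nodes. If round $t\ge1$ splits no such class, then round $t+1$ splits no class of supernodes. Hence, of any two consecutive rounds among $1,\dots,D$, at least one splits a class of nodes. $\square$

### 3.3. Depth Analysis

With subgraph-level edges, the immediate bound is $D<n+m$. Overlap information improves it.

**Theorem 3.5.** *For every overlap-aware rule, all features, and every integer $j\ge0$,*
$$D\le \frac m{2^j}+2B_j+n.$$

Let $D(n,m)$ be the largest saturation depth over hybrid graphs with at most $n$ nodes, at most $m$ supernodes, and an overlap-aware rule.

**Theorem 3.6.** *The following hold for all sufficiently large $n$.*

*(a) If $n\le m\le2^{n^{1/3}}$, then*
$$\frac1{64}\cdot\frac m{2^J}\le D(n,m)\le4\cdot\frac m{2^J}.$$

*(b) For each $\delta\in(0,1]$ there is an $\eta>0$ such that, if $n$ is large in terms of $\delta$ and $n\le m\le2^{\eta n}$, then*
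$$\frac m{2^{(1+\delta)J+7}}\le D(n,m)\le4\cdot\frac m{2^J}.$$

*(c) With no restriction on the number of subgraphs,*
$$2^{n/2}/n^6\le D(n,2^n)\le4\cdot2^{0.773n}+n.$$

*Each lower bound holds on one base graph and one family of subgraphs, simultaneously for all rules that are invariant and overlap-aware.*

The proofs are in Appendices A–C.

### 3.4. Consequences for Implicit Models

`ISNN` uses the `EIGNN` layer $f(\mathbf Z)=\alpha\mathbf A\mathbf Zh(\mathbf W)+\psi(\hat{\mathbf X})$. We take $\mathbf A$ to be the symmetrically normalized adjacency matrix. At width one, with $\psi\equiv1$, the layer becomes
$$f(\mathbf Z)=\beta\mathbf A\mathbf Z+\mathbf 1,\qquad\beta=\alpha h(\mathbf W).\tag{2}$$
The *intersection rule* joins two distinct supernodes when they share a node. It is the position rule thresholded at distance zero, and it is invariant.

**Theorem 3.7.** *For all sufficiently large $n$, there are a base graph of diameter two with at most $n$ nodes, a family of $m\le2^n$ subgraphs containing $S^+$ and $S^-$, and an integer $T\ge2^{n/2}/n^6$ with these properties.*

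*(a) Under every invariant rule, every explicit network with at most $T-2$ layers gives $S^+$ and $S^-$ the same embedding.*

*(b) Under the intersection rule, the fixed point of (2) separates them for all but finitely many $\beta\in(0,1)$.*

*(c) Under every invariant rule, every $\mu$-contractive layer satisfies*
$$\|\mathbf Z^*_{S^+}-\mathbf Z^*_{S^-}\|^2\le2\mu^{T-2}\|\mathbf Z^*\|_F^2.$$

*(d) Under the intersection rule, for each $\mu\in(0,1)$, some $\mu$-contractive layer of width one satisfies*
$$\|\mathbf Z^*_{S^+}-\mathbf Z^*_{S^-}\|^2=4\mu^{T-1},\qquad\|\mathbf Z^*\|_F^2\le m.$$

The proof is in Appendix D.

**Remark 3.8.** By (c), a margin of at least $2^{-s}\|\mathbf Z^*\|_F>0$ requires
$$1-\mu\le\frac{(2s+1)\ln2}{T-2}.$$
Part (d) shows that the decay rate in (c) is attained, up to a factor $O(m/\mu)$. By (a) and Proposition 3.4, the pair is never separated without subgraph-level edges. The edges therefore add expressive power, but using it here requires exponential precision or an exponentially small contraction gap.

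### 3.5. Hybrid Graph Construction

The construction passes one parity bit through a long sequence of gadgets. The gadgets share many nodes. At each step, the bit is stored in a set of variables that only two consecutive gadgets contain in full.

Fix a power of two $q\ge2$ and integers $b\ge r\ge2$, $p\ge1$, $L$ and $\ell$ such that
$$\binom Lp\ge\binom{b(q-1)}2,\qquad1\le\ell<N:=\binom br(q-1)^r.\tag{3}$$
Put $T=2\ell$.

**Base Graph:** Take $b$ *main blocks*, each a copy of $\mathbb F_2^{\log_2q}$, and $L$ *tag blocks*, each a copy of $\mathbb F_2$. Make each block a clique, and add a hub adjacent to all other nodes. This gives $bq+2L+1$ nodes. A node's feature is the one-hot code of its block, with a separate code for the hub. Translating each block by an arbitrary vector is a feature-preserving automorphism.

A *variable* is a nonzero linear functional on one block. A set $X$ of variables is *spread* if it contains at most one variable per block. For spread $X$ and $y\in\mathbb F_2^X$, define
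$$S(X,y)=\bigcup_{a\in X}\{v\text{ in the block of }a:a(v)=y_a\}.$$
This set determines both $X$ and $y$.

**Keys:** The $N$ spread $r$-sets of main variables are the bases of a truncated partition matroid. The bases of any matroid can be listed without repetition so that consecutive bases differ by one exchange (Holzmann & Harary, 1972). Let $U_0,\dots,U_\ell$ begin such a list.

By (3), we can assign distinct $p$-sets of tag variables to the unordered pairs of main variables. Let $\tau_i$ be the tag of the pair $U_{i-1}\triangle U_i$. Define the *keys* $F_0,\dots,F_T$ by
$$F_{2i}=U_i,\qquad F_{2i-1}=(U_{i-1}\cap U_i)\cup\tau_i.$$
Set $X_0=C_0=F_0$. For $1\le g\le T$, set
$$X_g=F_{g-1}\cup F_g,\qquad C_g=F_{g-1}\triangle F_g.$$

**Lemma 3.9.** *The keys are distinct, each $X_g$ is spread, and every $F_g$ and $C_g$ has at least two elements. Moreover:*

*(i) $F_h\subseteq X_g$ if and only if $h\in\{g-1,g\}$.*

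*(ii) If $h\ge1$ and $C_h\subseteq X_g$, then $C_h=C_g$.*

*Proof.* The even keys are distinct and contain no tag variables. An odd key determines the exchanged pair through its tag. Its main part then determines $\{U_{i-1},U_i\}$, and hence $i$. So all keys are distinct.

Since $X_0=U_0$ contains no tag variables, (i) and (ii) hold for $g=0$. For $g\ge1$, write $X_g=U\cup\tau$, where $U$ is one of the listed bases. This set is spread. Exactly one member $a$ of the pair tagged by $\tau$ lies in $U$, and
$$\{F_{g-1},F_g\}=\{U,\ (U\setminus\{a\})\cup\tau\},\qquad C_g=\{a\}\cup\tau.$$
This gives the size claims.

An even key inside $X_g$ must equal $U$. An odd key inside $X_g$ must have tag $\tau$, so its main part avoids $a$ and equals $U\setminus\{a\}$. This proves (i). If $C_h\subseteq X_g$ with $h\ge1$, then $C_h$ has tag $\tau$, so its main variable is $a$. This proves (ii). $\square$

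**Subgraphs:** Write $\chi_I(y)=(-1)^{\sum_{a\in I}y_a}$. The *gadgets* are
$$R_g=\{S(X_g,y):\chi_{C_g}(y)=1\},\qquad0\le g\le T.$$
By (i), the sets $X_g$ are distinct, so the gadgets are disjoint. Let $\mathcal V_s$ be their union. Then
$$|\mathcal V_s|\le(2\ell+1)2^{r+p-1}.\tag{4}$$
As in `ISNN`, a supernode's feature is the average of its nodes' features. It is constant on each gadget.

The *sign* of $S(X_g,y)\in R_g$ is $\sigma=\chi_{F_g}(y)$. It equals $+1$ throughout $R_0$. For $g\ge1$ it also equals $\chi_{F_{g-1}}(y)$, and it divides $R_g$ into equal halves $R_g^+$ and $R_g^-$. Choose any $S^+\in R_T^+$ and $S^-\in R_T^-$.

**Proposition 3.10.** *Under every invariant rule, $\mathcal P_{T-1}$ does not separate $S^+$ and $S^-$. Under every overlap-aware rule, $\mathcal P_T$ separates them.*

The proof is in Appendix B.

## 4. Scope of the Results

We report no experiments. Table 1 collects the bounds.

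*Table 1: Worst-case saturation depth.*

| Edge rule | Number of subgraphs | Depth |
|---|---|---|
| No subgraph-level edges | Any | At most $2n-1$ |
| Overlap-aware | $n\le m\le2^{n^{1/3}}$ | $\Theta(m/2^J)$ |
| Overlap-aware | $n\le m\le2^{o(n)}$ | $m/2^{(1+o(1))J+O(1)}$ |
| Overlap-aware | Any | Between $2^{n/2-o(n)}$ and $O(2^{0.773n})$ |

**Dataset Size:** For $m=\lfloor n^a\rfloor$ with fixed non-integer $a>1$, we have $J=\lfloor a\rfloor$ once $n$ is large. The worst-case depth is then $\Theta(2^{-a}m)$, with constants independent of $a$. The four benchmarks of Zhong et al. have $m<n$, where Theorem 3.5 does not improve the immediate bound.

**Edge Rules:** In our construction, the outside neighborhood of $S(X,y)$ is $S(X,y+\mathbf 1)$ together with the hub. Two subgraphs therefore have exactly $|S\cap S'|+1$ common outside neighbors. So all three lower bounds in Theorem 3.6 hold for the neighborhood rule.

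The lower bounds do not cover devices that break the symmetry of $G$, such as node identifiers, random edge weights, or the label-aware edges of `ISNN`. The upper bound covers all of these, provided that overlaps are also supplied.

## 5. Conclusion

Subgraph-level edges can raise the saturation depth from linear to exponential in the size of the base graph. On our example, no invariant edge rule lets a shallow network match the equilibrium, and a fixed contraction factor leaves at most a doubly exponentially small margin. For overlap-aware rules, we determined the worst-case depth within an absolute constant when $n\le m\le2^{n^{1/3}}$. For unrestricted $m$, the exponent lies between $1/2$ and $0.773$, and we have not determined it.

## References

Alsentzer, E., Finlayson, S., Li, M., and Zitnik, M. Subgraph neural networks. *NeurIPS*, 2020.

Berkholz, C. and Nordström, J. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016.

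Böker, J. Color refinement, homomorphisms, and hypergraphs. arXiv:1903.12432, 2019.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

Döring, S. and Neuen, D. The classical Weisfeiler–Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.

Frankl, P. and Pach, J. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

Grohe, M., Lichter, M., and Neuen, D. The iteration number of the Weisfeiler–Leman algorithm. arXiv:2301.13317, 2023a.

Grohe, M., Lichter, M., Neuen, D., and Schweitzer, P. Compressing CFI graphs and lower bounds for the Weisfeiler–Leman refinements. arXiv:2308.11970, 2023b.

Gu, F., Chang, H., Zhu, W., Sojoudi, S., and El Ghaoui, L. Implicit graph neural networks. *NeurIPS*, 2020.

Holzmann, C. A. and Harary, F. On the tree graph of a matroid. *SIAM Journal on Applied Mathematics*, 22, 1972.

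Kiefer, S. and McKay, B. D. The iteration number of colour refinement. arXiv:2005.10182, 2020.

Kim, D. and Oh, A. Translating subgraphs to nodes makes simple GNNs strong and efficient for subgraph representation learning. *ICML*, 2024.

Li, Y., Tarlow, D., Brockschmidt, M., and Zemel, R. Gated graph sequence neural networks. *ICLR*, 2016.

Lichter, M., Ponomarenko, I., and Schweitzer, P. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. *LICS*, 2019.

Liu, J., Kawaguchi, K., Hooi, B., Wang, Y., and Xiao, X. EIGNN: Efficient infinite-depth graph neural networks. *NeurIPS*, 2021.

Liu, J., Hooi, B., Kawaguchi, K., and Xiao, X. MGNNI: Multiscale graph neural networks with implicit layers. *NeurIPS*, 2022.

*Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems.* arXiv:2612.37711, 2026.

Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

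Razborov, A. A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM*, 63, 2016.

Scheidt, B. and Schweikardt, N. Color refinement for relational structures. arXiv:2407.16022, 2024.

Wang, X. and Zhang, M. GLASS: GNN with labeling tricks for subgraph representation learning. *ICLR*, 2021.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

Zhong, Y., Zhu, L., Vu, H., and Adhikari, B. Implicit subgraph neural network. *ICML*, 2025.

## A. Proof of Theorem 3.5

We first prove a one-sided form of the Frankl–Pach bound.

**Lemma A.1.** *Let $u$ be a nonzero real function on the subsets of $\mathcal V$. If $\sum_{S\supseteq I}u(S)=0$ whenever $|I|\le j$, then $u$ is positive on at least $2^j$ sets.*

*Proof.* Taking $I=\emptyset$ shows that $u$ has both positive and negative values. This settles $j=0$.

For $j\ge1$, choose a node $v$ lying in some but not all sets of the support. Put $u_1(S)=u(S)\mathbf 1[v\in S]$ and $u_0=u-u_1$. These functions are nonzero and have disjoint supports. For $|I|\le j-1$,
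$$\sum_{S\supseteq I}u_1(S)=\sum_{S\supseteq I\cup\{v\}}u(S)=0.$$
Thus both satisfy the hypothesis for $j-1$, and induction finishes the proof. $\square$

*Proof (of Theorem 3.5).* Let $V_t\subseteq\mathbb R^{\mathcal V_s}$ be the space of functions constant on the supernode classes of $\mathcal P_t$. Define the $B_j\times m$ matrix $M$ by $M_{I,S}=\mathbf 1[I\subseteq S]$ for $|I|\le j$. The entries
$$(M^\top M)_{S,S'}=\sum_{i\le j}\binom{|S\cap S'|}{i}$$
are determined by the edge labels. By (1),
$$M^\top M\,V_t\subseteq V_{t+1}.\tag{5}$$

Call round $t\ge1$ *visible* if some $u_t\in V_t$ is orthogonal to $V_{t-1}$ and satisfies $Mu_t\ne0$. For visible rounds $s$ and $t\ge s+2$, (5) gives
$$\langle Mu_s,Mu_t\rangle=\langle M^\top Mu_s,u_t\rangle=0.$$
The visible rounds of each parity thus give nonzero orthogonal vectors in $\mathbb R^{B_j}$. There are at most $2B_j$ visible rounds.

Suppose round $t$ is not visible and splits a supernode class $Q$. For each resulting part $Q'$, the function
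$$u=\frac{\mathbf 1_{Q'}}{|Q'|}-\frac{\mathbf 1_Q}{|Q|}$$
lies in $V_t$ and is orthogonal to $V_{t-1}$. Hence $Mu=0$. It is positive exactly on $Q'$. Extending it by zero to all subsets and applying Lemma A.1 gives $|Q'|\ge2^j$.

Now consider all supernode classes of size at least $2^j$ that ever occur. They form a forest under inclusion. Its leaves are disjoint, so there are at most $m/2^j$ of them. Each round of the kind just considered gives a different member of the forest with at least two children. A forest has no more branching members than leaves, so there are at most $m/2^j$ such rounds.

Every remaining round among $1,\dots,D$ splits a class of nodes. This happens at most $n-1$ times. Adding the three counts proves the theorem. $\square$

## B. Proof of Proposition 3.10

For $0\le t\le T$, let $\mathcal Q_t$ be the partition whose classes are:

- the hub and the individual blocks;
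- the halves $R_g^+$ and $R_g^-$ for $1\le g\le t$;
- the whole gadgets $R_g$ for $g=0$ and $g>t$.

Let $E_t$ be the space of functions on vertices that are constant on these classes.

We identify $R_h$ with its set of assignments in $\mathbb F_2^{X_h}$. Then $\mathbf 1_{R_0}=\frac12(1+\chi_{F_0})$, and for $h\ge1$,
$$\mathbf 1_{R_h}=\tfrac12(1+\chi_{C_h}),\qquad\sigma\mathbf 1_{R_h}=\tfrac12(\chi_{F_{h-1}}+\chi_{F_h}).\tag{6}$$

We also use the following identity. Let $Y=X_g\cap X_h$, $I\subseteq X_h$, $y\in\mathbb F_2^{X_g}$ and $\varphi:\mathbb F_2^Y\to\mathbb R$. Then
$$\sum_{y'\in\mathbb F_2^{X_h}}\chi_I(y')\,\varphi(y|_Y+y'|_Y)=
\begin{cases}0,&I\not\subseteq X_g,\\[2pt]
2^{|X_h\setminus Y|}\,\chi_I(y)\displaystyle\sum_{z\in\mathbb F_2^Y}\chi_I(z)\varphi(z),&I\subseteq X_g.\end{cases}\tag{7}$$
In the first case, sum over a coordinate in $I\setminus Y$. In the second, substitute $z=y|_Y+y'|_Y$.

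**Lemma B.1.** *Fix an invariant rule, $0\le t<T$, a class $Q\in\mathcal Q_t$, and a label $\lambda$. As a function of $u$, the count (1) lies in $E_{t+1}$. If $t=0$ and $Q\ne R_0$, it lies in $E_0$.*

*Proof.* If $Q$ is a block or the hub, the count lies in $E_0$. Indeed, blocks are cliques, and all members of a gadget meet a given block in the same number of nodes.

Now let $Q\subseteq R_h$. By (6), $\mathbf 1_Q$ is a linear combination of the constant function, characters $\chi_{C_h}$ with $h\ge1$, and characters $\chi_{F_i}$ with $i\le t$. If $t=0$ and $Q\ne R_0$, there is no term of the last kind.

*Counts at nodes.* The hub forms a class by itself. If $X_h$ has no variable in the block of $u$, no member of $Q$ contains $u$. Otherwise let $a$ be that variable. By Lemma 3.9, the character $\chi_{\{a\}}$ does not occur in $\mathbf 1_Q$. So exactly $|Q|/2$ members contain $u$. In both cases the count is constant on the block.

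*Counts at supernodes.* Let $u=S(X_g,y)$ and $Y=X_g\cap X_h$. We claim that the label between $u$ and $S(X_h,y')\in R_h$ depends only on $y|_Y+y'|_Y$.

Suppose another pair $(\tilde y,\tilde y')\in R_g\times R_h$ has the same sum on $Y$. Then $y+\tilde y$ and $y'+\tilde y'$ agree on $Y$, so they define one assignment to $X_g\cup X_h$. This union has at most two variables per block, and two distinct nonzero functionals over $\mathbb F_2$ are linearly independent. Hence there are translation vectors for the blocks on which the variables take the assigned values. This translation maps the first pair of subgraphs to the second, and invariance proves the claim.

The count therefore has the form $\sum_{y'}\mathbf 1_Q(y')\varphi(y|_Y+y'|_Y)$. Apply (7) to each term of $\mathbf 1_Q$.

- The constant term contributes a constant on $R_g$.
- By Lemma 3.9(ii), $\chi_{C_h}$ contributes only if $C_h=C_g$. It is then constant on $R_g$.
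- By Lemma 3.9(i), $\chi_{F_i}$ contributes only if $i\in\{g-1,g\}$. Then $g\le t+1$, and the contribution is a multiple of $\sigma$.

Both assertions follow. $\square$

To show that the sign does propagate, define a weighted adjacency matrix $\tilde{\mathbf A}$. Base edges and membership edges have weight $1$, and distinct supernodes have weight $1-\theta^{|S\cap S'|}$. We allow any $\theta\in(0,1)$. When $q=2$ we also allow $\theta=0$, with $0^0=1$, which gives the intersection rule.

For $1\le t\le T$, say that a function has *front $t$* if it lies in $E_t$ and takes different values on $R_t^+$ and $R_t^-$.

**Lemma B.2.** *The function $\tilde{\mathbf A}\mathbf 1$ has front $1$. If $u$ has front $t<T$, then $\tilde{\mathbf A}u$ has front $t+1$.*

*Proof.* Overlap is an invariant rule, so Lemma B.1 gives $\tilde{\mathbf A}E_t\subseteq E_{t+1}$ for $t<T$.

For $0\le t<T$, take $S=S(X_{t+1},y)$ and $S'=S(X_t,y')$. Put $Y=X_t\cap X_{t+1}\supseteq F_t$ and $z=y|_Y+y'|_Y$. Then
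$$|S\cap S'|=c+\sum_{a\in Y}w_a\mathbf 1[z_a=0].$$
Here $w_a$ is half the size of the block of $a$. The constant $c$ is $q/4$ times the number of blocks in which both sets have a variable and those variables differ. In particular, $c=0$ when $q=2$.

The weight $\varphi(z)=1-\theta^{|S\cap S'|}$ thus satisfies
$$\sum_z\chi_{F_t}(z)\varphi(z)=-\theta^c\prod_{a\in F_t}(\theta^{w_a}-1)\prod_{a\in Y\setminus F_t}(\theta^{w_a}+1)\ne0.\tag{8}$$

For $t=0$, equations (7) and (8) show that $\tilde{\mathbf A}\mathbf 1_{R_0}$ equals, on $R_1$, a constant plus a nonzero multiple of $\sigma$. By Lemma B.1, every other class of $\mathcal Q_0$ contributes a constant there. This proves the first assertion.

If $u$ has front $t\ge1$, write $u=u'+\rho\,\sigma\mathbf 1_{R_t}$ with $u'\in E_{t-1}$ and $\rho\ne0$. The function $\tilde{\mathbf A}u'\in E_t$ is constant on $R_{t+1}$. Expand the other term by (6). On $R_{t+1}$, the character $\chi_{F_{t-1}}$ contributes zero because $F_{t-1}\not\subseteq X_{t+1}$. By (7) and (8), $\chi_{F_t}$ contributes a nonzero multiple of $\sigma$. $\square$

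*Proof (of Proposition 3.10).* Each class of $\mathcal P_0$ is a union of classes of $\mathcal Q_0$. Under an invariant rule, Lemma B.1 extends this inductively to $\mathcal P_t$ and $\mathcal Q_t$. Since $R_T$ is a class of $\mathcal Q_{T-1}$, the first assertion follows.

Under an overlap-aware rule, take $\theta=1/2$. The entries of $\tilde{\mathbf A}$ are functions of the labels, so $\tilde{\mathbf A}^T\mathbf 1$ (the $T$-th power applied to $\mathbf 1$) is constant on the classes of $\mathcal P_T$. By Lemma B.2 it has front $T$, so it separates $S^+$ from $S^-$. $\square$

## C. Proof of Theorem 3.6

**Upper bounds.** Suppose $m\ge n$. Then $m/2^J\ge n$: this is immediate if $J=0$, and otherwise $m/2^J\ge B_J>n$. Theorem 3.5 with $j=J$ gives $D(n,m)\le4m/2^J$.

For (c), take $j=\lfloor0.227n\rfloor$. The binary entropy satisfies $H(0.227)<0.773$, so $B_j\le2^{0.773n}$. Also $2^{n-j}\le2\cdot2^{0.773n}$. Theorem 3.5 gives the stated bound.

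**Lower bounds.** By Proposition 3.10, our construction has $D\ge T$ under every invariant, overlap-aware rule. It remains to choose the parameters. We always take
$$b=\lfloor(n-2L-1)/q\rfloor,$$
so there are at most $n$ nodes.

For (a) and (b), take $p=3$ and $L=\lceil2n^{2/3}\rceil$. For large $n$ we have $\binom L3\ge n^2/2$, which gives the first condition in (3). We will choose $q$ and $r$ so that
$$J+2\le r\le b,\qquad N\ge B_{J+1},\qquad m\ge2^{r+4}.\tag{9}$$
Given (9), put $\ell=\lfloor m/2^{r+4}\rfloor$. The maximality of $J$ gives
$$1\le\ell<m/2^{J+1}<B_{J+1}\le N.$$
By (4), there are at most $(2\ell+1)2^{r+2}\le m$ supernodes, and
$$T=2\ell\ge m/2^{r+4}.\tag{10}$$

*Part (a).* Take a power of two $q\in[n^{1/3},2n^{1/3})$, and put $r=J+2$. Since $J\le\log_2m\le n^{1/3}$, we have $r\le b$ for large $n$, and
$$(b-r)(q-1)\ge n-O(n^{2/3}).$$
Consequently, for an absolute constant $c_0>0$,
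$$N\ge\frac{((b-r)(q-1))^r}{r!}\ge\big(1-O(n^{-1/3})\big)^r\frac{n^r}{r!}\ge c_0\frac{n^r}{r!}.$$
Since $J+1\le n/3$,
$$B_{J+1}\le2\binom n{J+1}\le\frac{2n^{r-1}}{(r-1)!}.$$
Thus $N/B_{J+1}\ge c_0n/(2r)\ge1$ for large $n$. Finally, $m/2^J\ge n\ge64$. So (9) holds, and (10) gives $T\ge m/2^{J+6}$.

*Part (b).* Take $q=2$, so that $b\ge n/3$ for large $n$. Put $r=\lceil(1+\delta)(J+1)\rceil$ and $x=n/(J+1)$. Then $J+2\le r\le2(J+1)$.

Since $J\le\eta n$, choosing $\eta$ small and $n$ large ensures that $x\ge128$ and $(x/6)^{1+\delta}\ge ex$. It follows that $b/r\ge x/6>1$ and
$$N=\binom br\ge(x/6)^{(1+\delta)(J+1)}\ge(ex)^{J+1}\ge B_{J+1}.$$
If $J=0$, then $m\ge n\ge64=2^{r+4}$. If $J\ge1$, then
$$m\ge2^J(n/J)^J\ge2^{8J}\ge2^{2J+6}\ge2^{r+4}.$$
So (9) holds. Since $r\le(1+\delta)J+3$, inequality (10) proves the claim.

*Part (c).* Take $q=2$, $p=\lceil2\log_2n\rceil$, $L=2p$, $r=\lfloor b/2\rfloor$ and $\ell=N-1$. Then $\binom Lp\ge2^p\ge n^2$, so (3) holds. Since $b\ge n/2-4\log_2n-3$, for large $n$ we get
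$$T=2(N-1)\ge N\ge\frac{2^b}{b+1}\ge\frac{2^{n/2}}{n^6}.\qquad\square$$

## D. Proof of Theorem 3.7

Use the instance from part (c) of Appendix C.

*Part (a).* By Remark 3.3, the output of at most $T-2$ layers is constant on the classes of $\mathcal P_{T-1}$. Apply Proposition 3.10.

*Part (b).* Take $\theta=0$. Let $d=\tilde{\mathbf A}\mathbf 1$ and $\Delta=\operatorname{diag}(d)$, so that $\mathbf A=\Delta^{-1/2}\tilde{\mathbf A}\Delta^{-1/2}$.

By Lemma B.2, the positive function $d$ has front $1$, and so does $d^{-1/2}$. For $t\ge2$, $d^{-1/2}$ is constant on $R_t$, so multiplication by it preserves front $t$. Repeated use of Lemma B.2 shows that $\mathbf A^t\mathbf 1$ has front $t+1$ for $1\le t\le T-1$.

Since $\|\mathbf A\|\le1$, the fixed point of (2) is
$$\mathbf Z^*=(I-\beta\mathbf A)^{-1}\mathbf 1=\sum_{t\ge0}\beta^t\mathbf A^t\mathbf 1.$$
The difference $\mathbf Z^*_{S^+}-\mathbf Z^*_{S^-}$ is a rational function of $\beta$ with a nonzero Taylor coefficient at $\beta^{T-1}$. It therefore has finitely many zeros.

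*Part (c).* Let $\mathbf Z$ be the result of $T-2$ iterations from zero. Its rows at $S^+$ and $S^-$ agree by (a). Hence
$$\|\mathbf Z^*_{S^+}-\mathbf Z^*_{S^-}\|^2\le2\|\mathbf Z-\mathbf Z^*\|_F^2\le2\mu^{T-2}\|\mathbf Z^*\|_F^2.$$

*Part (d).* Since $q=2$, a supernode's feature determines $X_g$, and hence its gadget. Members of $R_g$ and $R_{g+1}$ are disjoint exactly when their assignments are complementary on $Y=X_g\cap X_{g+1}$. In particular, $S\in R_1$ is disjoint from some member of $R_0$ exactly when $\sigma(S)=(-1)^r$. A layer can therefore compute the sign on $R_1$ from features and edge labels alone.

Define $f$ to be $0$ on nodes and on $R_0$, and $\sigma$ on $R_1$. For $S\in R_{g+1}$ with $1\le g<T$, define
$$f(\mathbf Z)_S=(-1)^{|F_g|}\sqrt\mu\cdot\operatorname{mean}\{\mathbf Z_{S'}:S'\in R_g,\ S'\cap S=\emptyset\}.$$

The keys are distinct, so $C_g\ne C_{g+1}$. By Lemma 3.9(ii), neither is contained in $Y$. Restriction to $Y$ is therefore a surjective linear map from each of $R_g$ and $R_{g+1}$ onto $\mathbb F_2^Y$. The two gadgets have equal size. Thus the means are over nonempty sets, and the averaging matrix is doubly stochastic, so its operator norm is at most one. Different gadgets read disjoint sets of coordinates of $\mathbf Z$, so $f$ is $\mu$-contractive.

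Every $S'$ in the mean has $\sigma(S')=(-1)^{|F_g|}\sigma(S)$. By induction, the fixed point equals $\mu^{(g-1)/2}\sigma$ on $R_g$ for $g\ge1$. All its entries lie in $[-1,1]$ and it vanishes on nodes, so $\|\mathbf Z^*\|_F^2\le m$. Its squared margin at $S^+$ and $S^-$ is $4\mu^{T-1}$. $\square$
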